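# Minmax Regret for Treatment Assignment with Many Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner assigns one of a fixed number of treatments on the basis of covariates, and regret is averaged over the population. We study this problem in the Gaussian shift experiment with known variance and unrestricted mean. Let \(W\) be the average estimated gain from the apparently best treatment when all treatments are in fact equally good. Minmax regret is at least \(\varphi^{-5/2}W\approx0.3003\,W\), where \(\varphi\) is the golden ratio. We show that this bound is asymptotically exact whenever a fourth-moment index of the correlations among estimation errors tends to zero. The condition is also necessary if the variance matrices of the estimated contrasts have bounded condition numbers, which is automatic with two treatments. It holds in linear models with a growing number of regressors, bounded kurtosis, and a well-conditioned estimator. Under a stronger form of the condition, which covers these models, we construct rules that attain the bound.

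## 1 Introduction

A main purpose of modelling treatment effects as functions of covariates is to give different treatments to different people. Manski (2004) proposed judging the resulting rules by their maximum regret in population welfare. Hirano and Porter (2009) approximate this problem by a Gaussian shift experiment. For two treatments and a fixed covariate value, they show that it is optimal to act on the sign of an efficient estimator.

The planner, however, is responsible for all covariate values at once. An early version of Hirano and Porter's paper suggests that solving the problem at each value also solves the overall problem. This is correct when each value has its own parameters; see Stoye (2009) and Koch, Chou, Bibaut, and Kallus (2026). When parameters are shared, nature cannot choose a least favorable prior separately at each value, and the reduction can fail. Kitagawa and Tetenov (2018) and Athey and Wager (2021) determine overall regret relative to a class of policies, but only up to constant factors. Additional treatments cause difficulty even without covariates. The plug-in rule need not be minmax (Masten, 2023), and although Joo (2025) characterizes the minmax rule, we know of no general closed form for its regret.

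In this paper we show that the overall problem has a simple solution when there are many covariates. Let \(W\) be the expected estimated gain from the apparently best treatment, averaged over the population, when no treatment has any effect. Under a fourth-moment condition, minmax regret in the Gaussian experiment satisfies
\[
V=(\varphi^{-5/2}+o(1))\,W,\qquad \varphi=(1+\sqrt5)/2 .
\]
The constant is the same for every fixed number of treatments. It does not depend on the variances and correlations of their estimated effects, or on the covariate distribution. The fourth-moment condition is also necessary for the formula, provided that the estimated contrasts at each covariate value are uniformly well conditioned.

The reason for the formula is that, under the condition, nature gains nothing from non-normal priors. Whatever the prior, a small share of the data makes the posterior of a typical individual's treatment effects nearly normal. Among normal priors the least favorable one can be found exactly. When the condition fails, a polynomial perturbation of that prior is strictly less favorable.

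Normal priors are also asymptotically least favorable in Pinsker (1980), where the loss and the constraint on the parameter are both quadratic. Here the loss is piecewise linear and there is no constraint. Our result on posteriors is related to the central limit theorems for projections of Sudakov (1978), Diaconis and Freedman (1984), and Reeves (2016). Those theorems use uniformly distributed or Gaussian directions and require concentration of the projected law. Our directions are dictated by the covariates, and the prior is arbitrary.

Our results concern the Gaussian experiment with known variance. It is exact for normal regression at any sample size. For other regular models it is the local limit as the sample grows, so the dimension is sent to infinity after the sample size.

Section 2 sets up the problem. Section 3 introduces the fourth-moment index and reduces the problem to normal priors. Section 4 gives the main theorem and applies it to linear models. Section 5 constructs rules that attain the bound.

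## 2 Statistical Treatment Assignment Problem

### 2.1 Overall Regret in the Gaussian Experiment

The treatments are \(0,1,\dots,q\), and the covariate \(X\) has known distribution \(F\). The planner observes
\[
Z\sim N(h,I_k),\qquad h\in\mathbb R^k .
\]
At covariate value \(x\), the welfare gain of treatment \(j\) over treatment 0 is \(\ell_j(x)'h\), with \(\ell_0=0\). The known vectors \(\ell_1(x),\dots,\ell_q(x)\) are linearly independent for each \(x\) and are \(F\)-integrable. We call \((F,\ell_1,\dots,\ell_q)\) a *design*.

This is the limit problem of a regular model with gains \(g_j(x,\theta)\), localized at a point \(\theta_0\) where all gains vanish. In that case \(\ell_j(x)=I_{\theta_0}^{-1/2}\,\partial g_j(x,\theta_0)/\partial\theta\), where \(I_{\theta_0}\) is the information matrix.

A rule \(\delta\) specifies assignment probabilities \(\delta_j(x,z)\). Its regret, and the minmax regret over all rules, are
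\[
R(\delta,h)=\int\Big[\max_j\ell_j(x)'h-\sum_jE_h\delta_j(x,Z)\,\ell_j(x)'h\Big]dF(x),
\qquad V=\inf_\delta\sup_hR(\delta,h).
\]
The *plug-in rule* maximizes \(\ell_j(x)'Z\).

Throughout, \(\xi\) and \(N\) are standard normal vectors in \(\mathbb R^k\) and \(\mathbb R^q\). We write \(|\cdot|\) for the Euclidean norm of a vector, matrix or tensor. Define
\[
w(x)=E\max_j\ell_j(x)'\xi,\qquad W=\int w\,dF,\qquad \kappa=\varphi^{-5/2}.
\]

### 2.2 Normalization and Preliminary Bounds

Let \(\Sigma(x)\) be the \(q\times q\) matrix with entries \(\ell_i(x)'\ell_j(x)\). It is the variance of the estimated contrasts at \(x\). The matrix
\[
U(x)=[\ell_1(x),\dots,\ell_q(x)]\,\Sigma(x)^{-1/2}
\]
has orthonormal columns. Put
\[
d\mu=\frac{w\,dF}{W},\qquad a(x)=U(x)'h,\qquad c_j(x)=\frac{U(x)'\ell_j(x)}{w(x)},\qquad H_x(a)=\max_jc_j(x)'a .
\]
Then \(R/W\) is the \(\mu\)-average of the expected loss \(H_x(a)-c_{\hat\jmath}'a\), where \(\hat\jmath\) is the assigned treatment.

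By construction \(EH_x(N)=1\). Since \(E\max(c_i'N,c_j'N)=|c_i-c_j|/\sqrt{2\pi}\), we have \(|c_i-c_j|\le\sqrt{2\pi}\). Hence, if \(j^*\) maximizes \(c_j'a\) and \(\hat\jmath\) maximizes \(c_j'\hat a\),
\[
H_x(a)-c_{\hat\jmath}'a\le(c_{\hat\jmath}-c_{j^*})'(\hat a-a)\le\sqrt{2\pi}\,|\hat a-a|. \tag{1}
\]

**Proposition 1** *For every design, \(\kappa W\le V\le W\). The lower bound is the Bayes regret under the prior \(N(0,\varphi^{-1}I_k)\).*

**Proof:** see Appendix.

**Example 1** Let \(q=1\), and let each of finitely many covariate values have its own coordinate of \(h\). A product of two-point priors is least favorable, and the plug-in rule is minmax. Here
\[
V/W=\sqrt{2\pi}\max_tt\Phi(-t)\approx0.4261,
\]
however many values there are. High dimension alone therefore does not make the lower bound sharp.

## 3 Reduction to Normal Priors

### 3.1 A Fourth-Moment Index

Let \(S=\int UU'd\mu\), which has trace \(q\). We take \(S\) to be nonsingular, since the components of \(h\) and \(Z\) in its null space can be discarded without changing \(V\). Define
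\[
\rho_t(x,\tilde x)=|U(x)'e^{-tS}U(\tilde x)|,\qquad
\Delta=\int_0^\infty\!\!\iint\rho_t(x,\tilde x)^4\,d\mu(x)\,d\mu(\tilde x)\,dt .
\]
With two treatments, \(\rho_0\) is the absolute correlation between the estimated effects for two individuals. The integral over \(t\) examines such correlations at every scale of the spectrum of \(S\). In Example 1, \(\Delta=1/4\).

**Proposition 2** *For every measurable set \(B\) of covariate values,*
\[
\frac{\iint\rho_0^4\,d\mu\,d\mu}{4\lambda_{\max}(S)}\le\Delta\le q^2\mu(B)+\Big(qk\iint_{B^c\times B^c}\rho_0^4\,d\mu\,d\mu\Big)^{1/2}.
\]

**Proof:** see Appendix.

Along a sequence of designs with \(q\) fixed, the following condition is thus sufficient for \(\Delta\to0\).

**Condition M:** There are sets \(B\) with \(\mu(B)\to0\) and \(k\iint_{B^c\times B^c}\rho_0^4\,d\mu\,d\mu\to0\).

It is also necessary when \(\lambda_{\max}(S)=O(1/k)\).

### 3.2 Normal Posteriors and Their Regret

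Let \(d_{BL}\) be the bounded Lipschitz distance between laws. For a law \(\nu\), let \(\mathcal N(\nu)\) be the possibly degenerate normal law with the same mean and variance.

**Proposition 3** *For each \(q\) and \(\varepsilon\in(0,1/2]\) there is \(\Delta_0>0\) with the following property. Take any design with \(\Delta\le\Delta_0\) and any finitely supported prior on \(h\). Then for some \(s\in[\varepsilon/2,\varepsilon]\), the posterior law \(\nu_x\) of \(a(x)\) given \(h+\xi/\sqrt s\) satisfies*
\[
\int E\,d_{BL}\big(\nu_x,\mathcal N(\nu_x)\big)\,d\mu(x)\le\varepsilon .
\]

**Proof:** see Appendix.

Unlike a Bernstein–von Mises theorem, this result is uniform over priors and uses very little data. The prior does not wash out, but its influence at \(x\) is summarized by a mean and a variance.

It remains to solve the problem at one covariate value under a normal prior. Suppose that \(Y\sim N(a,\sigma^2I_q)\) with \(1\le\sigma^2\le2\). For a vector \(m\) and a positive semidefinite matrix \(v\), let \(d_{m,v}\) be the rule that picks the first \(j\) maximizing \(c_j(x)'\hat a\), where
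\[
\hat a=Y-\big[\sigma^2(v+\sigma^2I)^{-1}(Y-m)\big]_L .
\]
Here \([\cdot]_L\) is projection onto the ball of radius \(L\). Without the projection, \(\hat a\) is the posterior mean under the prior \(N(m,v)\). Write \(r_x(a;m,v)\) for the expected loss of \(d_{m,v}\).

**Proposition 4** *For each \(\varepsilon>0\) there are \(L\) and \(C_\varepsilon\ge1\), depending only on \(\varepsilon\) and \(q\), such that \(r_x(\cdot\,;m,v)\) is bounded by \(C_\varepsilon\), is \(C_\varepsilon\)-Lipschitz, and satisfies*
\[
E\,r_x(m+v^{1/2}N;m,v)\le\kappa\sigma+\varepsilon\qquad\text{for all }x,m,v.
\]

**Proof:** see Appendix.

## 4 Asymptotic Minmax Regret

Propositions 3 and 4 bound the Bayes regret of every finitely supported prior, and hence the minmax regret. This gives the first half of our main result. The second half shows that \(\Delta\) is the right index.

**Theorem 1** *Fix \(q\) and consider any sequence of designs.*

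*(a) If \(\Delta\to0\), then \(V/W\to\varphi^{-5/2}\).*

*(b) Suppose that the condition number of \(\Sigma(x)\) is bounded, uniformly in \(x\) and along the sequence. If \(V/W\to\varphi^{-5/2}\), then \(\Delta\to0\).*

**Proof:** see Appendix.

With two treatments \(\Sigma(x)\) is a scalar, so the equivalence holds for all designs. The next result shows that the condition is mild in linear models. The regressors may be discrete and dependent, and may include a constant.

**Corollary 1** *Let the gain from treatment \(j\) be \(x'\beta_j\), with \(x\in\mathbb R^p\setminus\{0\}\). Let the data be \(\hat\beta\sim N(\beta,\Omega)\), where \(\beta\in\mathbb R^{pq}\) is unrestricted and \(\Omega\) is known. Suppose that \(EXX'=I_p\), that \(E(e'X)^4\le K\) for all unit vectors \(e\), and that \(\Omega\) has condition number at most \(K\). If \(p\to\infty\) with \(q\) and \(K\) fixed, then Condition M holds and \(V/W\to\varphi^{-5/2}\).*

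**Proof:** see Appendix.

**Example 2** Let \(X\) consist of a constant and \(p-1\) independent random signs. Each of the \(q+1\) arms supplies an independent normal regression with Gram matrix \(nI_p\) and error variance \(\sigma^2\). As \(p\to\infty\),
\[
V\sim\varphi^{-5/2}\,\sigma\sqrt{p/n}\;E\max_{0\le j\le q}N_j ,
\]
where the \(N_j\) are independent standard normal variables.

Through the intercepts, nature can give every individual the effects that are worst for the plug-in rule. With two treatments that rule therefore has maximum regret about \(0.4261\,W\). For large \(p\) it is minmax at every \(x\) but is not minmax overall.

With many treatments, the plug-in rule almost never chooses an arm that leads by \((1-\varepsilon)\sqrt{2\log q}\) standard errors. Its maximum regret divided by \(W\) thus tends to one. Letting \(p\) and then \(q\) grow, it needs \(\varphi^5\approx11\) times as many observations as a minmax rule to give the same guarantee.

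## 5 Asymptotic Minmax Rules

The proof of Theorem 1(a) does not exhibit a rule. We now construct one under Condition M. A small share of the data is used to fit a working prior \(N(m(x),v(x))\), and \(d_{m,v}\) is applied to the rest. The fit aims to make the true average regret no larger than the working prior predicts.

The construction draws on four existing devices. These are the solution of Stein's equation (Barbour, 1990; Götze, 1991), deconvolution kernels (Stefanski and Carroll, 1990), the noise correction of approximate message passing (Donoho, Maleki, and Montanari, 2009), and online gradient descent (Zinkevich, 2003).

Use the plug-in rule on the set \(B\) of Condition M, and replace \(\mu\) by its normalized restriction to \(B^c\). Write \(\langle\cdot,\cdot\rangle\) and \(\|\cdot\|\) for the \(L^2(\mu)\) inner product and norm of vector or matrix functions. Let \(P\) be the orthogonal projection onto
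\[
\mathcal M=\{x\mapsto U(x)'h:h\in\mathbb R^k\}.
\]
Fix \(\varepsilon\in(0,1/4]\) and a number of rounds \(J\).

**Splitting.** With auxiliary noise, \(Z\) can be split into independent observations \(N(h,I/s_i)\) whenever \(\sum s_i=1\). Take one with precision \(\varepsilon\), one with precision \(1-2\varepsilon\), and \(2J\) with precision \(1/\alpha\), where \(\alpha=2J/\varepsilon\). Multiplication by \(U(x)'\) turns each into a function of \(x\).

Call the first two functions \(Y^0\) and \(Y^*\), and put \(b=a-Y^0\in\mathcal M\). After subtracting \(Y^0\), each of the others has the form \(b+\sqrt\alpha\,U'\xi\) with its own \(\xi\). We call these the *pilot observations*.

**Test functions.** Apply Proposition 4 with \(\sigma^2=(1-2\varepsilon)^{-1}\). Given functions \(m\) and \(v\), and suppressing \(x\), set
\[
\tilde r(y)=r_x(Y^0+y;\,Y^0+m,\,v).
\]
Choose a real Schwartz function \(\mathcal K\) on \(\mathbb R^q\) with integral one and compactly supported Fourier transform. Scale it so that \(C_\varepsilon\int|y||\mathcal K(y)|dy\le\varepsilon\), which gives \(|\mathcal K*\tilde r-\tilde r|\le\varepsilon\). For a symmetric matrix \(\Gamma\), let \(\mathcal K_\Gamma\) have Fourier transform \(\hat{\mathcal K}(\omega)e^{-\omega'\Gamma\omega/2}\). For \(u\ge0\), define
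\[
f_u(y)=\int_0^1\nabla\big(\mathcal K_{(1-s^2)v-us^2I}*\tilde r\big)\big(m+s(y-m)\big)\,ds .
\]
The quantities \(|f_0|\) and \(|\nabla f_0|\) are bounded by \(C_0=C_\varepsilon\int(|\nabla\mathcal K|+|\nabla^2\mathcal K|)\).

**Iteration.** The state is a pair \((m,Q)\) in the closed convex set
\[
\mathcal C=\{(m,Q):m\in\mathcal M,\ Q\in L^2(\mu)\text{ symmetric},\ Q(x)\succeq m(x)m(x)'\},
\]
and \(v=Q-mm'\). Start at \((0,0)\). Each round uses two fresh pilot observations \(Y^1\) and \(Y^2\), as follows.

1. Among symmetric matrix functions with \(|A(x)|\le C_0\), let \(A\) be the least-norm minimizer of \([A-\nabla f_\alpha(Y^1)]\). The seminorm here is
\[
[D]^2=E_\xi\|P(DU'\xi)\|^2+\langle v,D\rangle^2 .
\]
2. Put \(\hat g=P\{f_\alpha(Y^2)-A(Y^2+m)\}\) and \(\eta=J^{-2/3}\). Replace the state by the \(L^2\) projection of \((m+\eta\hat g,\,Q+\eta A)\) onto \(\mathcal C\).

The rule \(\delta^{\varepsilon,J}\) selects one of the \(J\) rounds uniformly at random and takes the state at its start. It then applies \(d_{Y^0(x)+m(x),\,v(x)}\) to \(Y^*(x)\).

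**Theorem 2** *For each \(q\) and \(\varepsilon\in(0,1/4]\) there is a number \(J\) such that, along every sequence of designs satisfying Condition M,*
\[
\limsup\ \sup_{h\in\mathbb R^k}\frac{R(\delta^{\varepsilon,J},h)}{W}\le\frac{\varphi^{-5/2}}{\sqrt{1-2\varepsilon}}+4\varepsilon .
\]

**Proof:** see Appendix.

Letting \(\varepsilon\) tend to zero slowly enough gives asymptotically minmax rules. For a given accuracy, the number of convex programs to be solved does not grow with the dimension. The constants are large, however, and we make no claim about performance in moderate dimensions.

## 6 Conclusion

When covariate values share parameters, treatment assignment does not in general separate across them. Under a fourth-moment condition it simplifies in a different way. Normal priors become least favorable, and minmax regret is asymptotic to \(\varphi^{-5/2}W\) for any fixed number of treatments. For well-conditioned contrasts, the formula holds only under that condition.

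We have not obtained a rate of convergence or allowed the number of treatments to grow with the dimension. Our explicit rule also needs Condition M, which is more restrictive than \(\Delta\to0\).

## 7 Appendix: Proofs

Choose coordinates in which \(S=\operatorname{diag}(\lambda_1,\dots,\lambda_k)\). For a multi-index \(i=(i_1,\dots,i_n)\), put \(\lambda(i)=\lambda_{i_1}+\dots+\lambda_{i_n}\). A matrix multiplying a tensor acts on its first index. Let \(\Gamma_t(x,\tilde x)=U(x)'e^{-tS}U(\tilde x)\). Its operator norm is at most one, so \(\rho_t^2\le q\). For every \(x\),
\[
\int_0^\infty\!\!\int\rho_t(x,\tilde x)^2d\mu(\tilde x)\,dt=\int_0^\infty\operatorname{tr}(U'Se^{-2tS}U)\,dt=q/2. \tag{2}
\]

**Proof of Proposition 1:**
For the plug-in rule, \(\hat a=a+N\). By (1), its expected loss at each \(x\) is at most \(EH_x(N)=1\).

Under the prior \(N(0,tI)\), the posterior mean is \(tZ/(1+t)\), so the plug-in rule is Bayes. Its Bayes regret at \(x\) is
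\[
f(t)=\sqrt t-t/\sqrt{1+t}.
\]
This function is positive and tends to zero at \(0\) and \(\infty\). The equation \(f'(t)=0\) is equivalent to \((1+t)^3=t(2+t)^2\), that is, to \(t^2+t=1\). Hence \(\max f=f(1/\varphi)=\kappa\). \(\square\)

**Proof of Proposition 2:**
For a set \(G\), let \(M=\int_GUU'\otimes UU'\,d\mu\). Expanding the fourth power gives
\[
\iint_{G\times G}\rho_t^4\,d\mu\,d\mu=\sum_ie^{-t\lambda(i)}M_i^2 .
\]
Taking \(G\) to be the whole space and integrating over \(t\) proves the lower bound. The formula also shows that the left side is nonincreasing in \(t\).

By (2), pairs with a member in \(B\) contribute at most \(q^2\mu(B)\) to \(\Delta\). The other pairs contribute at most \(t_0\iint_{B^c\times B^c}\rho_0^4\) over \(t\le t_0\). Over \(t>t_0\) they contribute at most
\[
q\int_{t_0}^\infty\sum_l\lambda_l^2e^{-2t\lambda_l}dt\le\frac{qk}{4t_0}.
\]
Minimizing over \(t_0\) proves the upper bound. \(\square\)

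**Proof of Proposition 3:**

*Step 1: choice of \(s\).* Let \(\pi\) be the prior. Let \(m_s\) and \(D_s\) be the posterior mean and variance of \(h\) given \(h+\xi/\sqrt s\). Comparison with the unbiased estimator gives \(ED_s\preceq I/s\). We also use the standard filtering identity
\[
\tfrac{d}{ds}ED_s=-ED_s^2 .
\]
It holds because, when \(sh\) plus a Brownian motion is observed, \(m_s\) is a martingale with diffusion coefficient \(D_s\); see El Alaoui and Montanari (2022). It follows that
\[
\int_{\varepsilon/2}^\varepsilon E\operatorname{tr}(SD_s^2)\,ds\le2q/\varepsilon .
\]
Fix \(s\) in this interval with \(E\operatorname{tr}(SD_s^2)\le4q/\varepsilon^2\). Given \(h\), define
\[
\psi(\xi)=\log\int\exp\{\sqrt s\,\xi'(\tilde h-h)-s|\tilde h-h|^2/2\}\,d\pi(\tilde h).
\]
All its derivatives are bounded, with \(\nabla\psi=\sqrt s(m_s-h)\) and \(\nabla^2\psi=sD_s\). Averaging over \(h\) and \(\xi\),
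\[
E|S^{1/2}\nabla\psi|^2\le q,\qquad E|S^{1/2}\nabla^2\psi|^2\le4q. \tag{3}
\]

Write \(\xi_\perp=(I-UU')\xi\) and \(\Lambda(y)=\psi(\xi_\perp+Uy)-\psi(\xi_\perp)\). Then \(\Lambda\) is the cumulant generating function of a finitely supported law on \(\mathbb R^q\). The exponential tilt of this law by \(y=U'\xi\) is \(\nu_x\), translated and then scaled by \(\sqrt s\). Define
\[
e(\Lambda)=\inf_{A\text{ affine}}E_N|\nabla\Lambda(N)-A(N)|^2 .
\]

*Step 2: \(e(\Lambda)\) is usually small.* Let \(\theta=\Delta^{1/4}\), and let \(G\) be the set of \(x\) with \(\int_0^\infty\!\int\rho_t(x,\tilde x)^3d\mu(\tilde x)\,dt\le\theta\). By (2) and the Cauchy–Schwarz and Markov inequalities, \(\mu(G^c)\le\sqrt q\,\theta\).

For a tensor \(T\) of order three, let \(T(U,U,U)\) be its contraction with \(U(x)\) in each index. Consider the map from \((\lambda(i)^{1/2}T_i)_i\) to \(T(U,U,U)\in L^2(G,\mu)\). Its product with its adjoint has kernel \(\int_0^\infty\Gamma_t^{\otimes3}dt\), and therefore has norm at most \(\theta\) by Schur's test. For symmetric \(T\) this gives
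\[
\int_G|T(U,U,U)|^2d\mu\le\theta\sum_i\lambda(i)T_i^2=3\theta|S^{1/2}T|^2. \tag{4}
\]

For each \(h\), write \(\psi=\psi_1+\psi_2\), where \(\psi_1\) is the Hermite expansion of \(\psi\) through degree \(n\). A Hermite component \(g\) of degree \(j\) satisfies \(E|\nabla g|^2=jEg^2\). Hence (3) implies
\[
E|S^{1/2}\nabla\psi_2|^2\le4q/n,\qquad E|S^{1/2}\nabla^3\psi_1|^2\le4qn .
\]
Apply the Gaussian Poincaré inequality twice in \(y\). It shows that \(U'\nabla\psi_1(\xi_\perp+Uy)\) is within mean square distance \(E_y|\nabla^3\psi_1(U,U,U)|^2\) of an affine function of \(y\). Together with (4), this yields
\[
\int_GE\,e(\Lambda)\,d\mu\le8q/n+24qn\theta .
\]
With \(n=\lceil\theta^{-1/2}\rceil\), the bound tends to zero with \(\Delta\), uniformly over priors.

*Step 3: small \(e(\Lambda)\) implies near normality.* We claim that for any \(M,\varepsilon'>0\) there is \(\eta>0\) with the following property. If \(E|\nabla\Lambda(N)|^2\le M\), \(|y|^2\le M\) and \(e(\Lambda)\le\eta\), then the tilt \(\nu\) by \(y\) has \(d_{BL}(\nu,\mathcal N(\nu))\le\varepsilon'\).

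Suppose not, and take counterexamples \((\Lambda_n,y_n)\) with \(e(\Lambda_n)\to0\). Along a subsequence, \(y_n\) converges and \(\nabla\Lambda_n\) converges in Gaussian \(L^2\) to an affine function. By the Poincaré inequality, \(\Lambda_n-E\Lambda_n(N)\) converges in \(L^2\) to a quadratic. These functions are convex, so the convergence is locally uniform.

The tilted cumulant generating functions \(\Lambda_n(y_n+\cdot)-\Lambda_n(y_n)\) thus converge pointwise to a convex quadratic. The tilted laws then converge to a normal law, together with their first two moments. This is a contradiction.

*Step 4.* Draw \(x\sim\mu\), \(h\sim\pi\) and \(\xi\) independently. Take \(M=16q/\varepsilon\) and \(\varepsilon'=(\varepsilon/2)^{3/2}\). By (3) and Markov's inequality, the first two conditions of Step 3 fail with total probability at most \(\varepsilon/8\). By Step 2, the third fails with probability at most \(\varepsilon/8\) once \(\Delta\) is small enough.

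Undoing the scaling multiplies \(d_{BL}\) by at most \(s^{-1/2}\le(2/\varepsilon)^{1/2}\). Since \(d_{BL}\le2\), the expected distance is at most \(\varepsilon/2+2(\varepsilon/4)=\varepsilon\). \(\square\)

**Proof of Proposition 4:**
Under the prior \(N(m,v)\), the posterior mean is distributed as \(m+v(v+\sigma^2I)^{-1/2}N\). Let
\[
D=v^{1/2}-v(v+\sigma^2I)^{-1/2}.
\]
By the proof of Proposition 1, \(0\preceq D\preceq\kappa\sigma I\). The Bayes regret is
\[
EH_x(m+v^{1/2}N)-EH_x\big(m+v(v+\sigma^2I)^{-1/2}N\big)\le EH_x(DN)\le\kappa\sigma .
\]
The first inequality is subadditivity of \(H_x\). The second follows from Jensen's inequality after adding an independent \(N(0,\kappa^2\sigma^2I-D^2)\) vector.

Under the prior, \(u=\sigma^2(v+\sigma^2I)^{-1}(Y-m)\) is centered normal with variance at most \(2I\). The rule \(d_{m,v}\) takes a Bayes action unless \(|u|>L\). By (1), that event adds at most
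\[
\sqrt{2\pi}\,E\big[(|Y-a|+|u|)\,1(|u|>L)\big],
\]
which is below \(\varepsilon\) for some \(L=L(\varepsilon,q)\).

For fixed \(Y=y\), the loss is \(\sqrt{2\pi}\)-Lipschitz in \(a\) and is at most \(\sqrt{2\pi}(|y-a|+L)\). Integrating against the \(N(a,\sigma^2I)\) density and its gradient gives the remaining claims. \(\square\)

**Proof of Theorem 1(a):**
The rules form a convex, weak-* compact subset of \(L^\infty(F\times\text{Lebesgue})\), on which each \(R(\cdot,h)\) is affine and continuous. By the minmax theorem of Sion (1958), \(V\) is the supremum of the Bayes regret over finitely supported priors.

Fix such a prior and \(\varepsilon\le1/2\). For \(\Delta\) small enough, Proposition 3 applies with accuracy \(\varepsilon/C_\varepsilon\) and supplies some \(s\le\varepsilon\). Split \(Z\) into independent observations with precisions \(s\) and \(1-s\). From the first, compute the posterior mean \(m\) and variance \(v\) of \(a(x)\). Apply \(d_{m,v}\) to \(U(x)'\) times the second.

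By Proposition 4, the conditional expected loss at \(x\) is at most
\[
\kappa(1-s)^{-1/2}+\varepsilon+C_\varepsilon\,d_{BL}(\nu_x,\mathcal N(\nu_x)).
\]
Hence \(V/W\le\kappa(1-\varepsilon)^{-1/2}+2\varepsilon\) for all small enough \(\Delta\). Proposition 1 gives the matching lower bound. \(\square\)

**Proof of Theorem 1(b):**
Suppose that \(\Delta\ge\delta>0\) along the sequence. It suffices to find a subsequence on which \(V/W-\kappa\) is bounded away from zero. The constants \(C\) below do not vary along the sequence.

Define the Hermite tensors by \(e^{a'y-|a|^2/2}=\sum_n\langle\mathrm{He}_n(y),a^{\otimes n}\rangle/n!\). Put
\[
\bar H_x(a)=EH_x(a+N),\qquad b_n(x)=E[H_x(N)\,\mathrm{He}_n(N)].
\]
Then \(\bar H_x(a)=\sum_n\langle b_n,a^{\otimes n}\rangle/n!\), and Cauchy–Schwarz gives \(|\langle b_n,a^{\otimes n}\rangle|\le C\sqrt{n!}\,|a|^n\). Each derivative of \(\bar H_x\) is uniformly bounded, because \(H_x\) is Lipschitz.

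The Hessian \(\nabla^2\bar H_x(0)\) is positive definite, because \(H_x\) is convex and is not affine on any line. By hypothesis, the matrices \(c(x)=[c_1(x),\dots,c_q(x)]\) lie in a fixed compact set \(\mathcal A\) of nonsingular matrices. Finally, set
\[
T_n=\int U^{\otimes n}b_n\,d\mu,\qquad\|T\|_*^2=\sum_iT_i^2/\lambda(i).
\]

*Step 1: for some \(n\ge3\), \(\|T_n\|_*\) does not tend to zero.* Let \(z\) be column \(l\) of \(\Gamma_t(x,\tilde x)\). Let \(\omega\) be the product of \(dt\,d\mu(x)\,d\mu(\tilde x)\) and counting measure in \(l\). Then
\[
|z|\le1,\qquad\int|z|^2d\omega=q/2,\qquad\int|z|^4d\omega\ge\delta/q .
\]
Let \(u_l\) be column \(l\) of \(U\), and put \(M_n=\sum_l\int u_l^{\otimes n}d\mu\). For \(n\ge2\), \(\|M_n\|_*^2\) is the \(\omega\)-integral of the sum of the \(n\)th powers of the entries of \(z\), so it is at most \(q/2\). Consequently
\[
p_n:=\int\langle b_n(x),z^{\otimes n}\rangle\,d\omega=\sum_i\frac{T_{n,i}M_{n,i}}{\lambda(i)}
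\]
satisfies both \(|p_n|\le\sqrt{q/2}\,\|T_n\|_*\) and \(|p_n|\le C\sqrt{n!}\).

Let \(\omega^*\) be the image of \(|z|^2d\omega\) under \((c,e,r)=(c(x),z/|z|,|z|)\). For \(s\ge0\), define
\[
g_s(c,e,r)=\int_0^1(1-u)\,e'\nabla^2\bar H_c(usre)\,e\,du ,
\]
where \(\bar H_c\) is the function \(\bar H\) determined by \(c\). These functions are continuous and uniformly bounded on the compact product of \(\mathcal A\), the unit sphere and \([0,1]\). By Taylor's formula,
\[
\int(g_s-g_0)\,d\omega^*=\sum_{n\ge3}s^{n-2}p_n/n!.
\]

Suppose that \(\|T_n\|_*\to0\) for every \(n\ge3\). Then the right side tends to zero by dominated convergence. A weak limit point \(\omega^\infty\) of \(\omega^*\) therefore satisfies \(\int(g_s-g_0)d\omega^\infty=0\) for all \(s\).

On \(\{r=0\}\) we have \(g_s=g_0\). On \(\{r>0\}\) we have \(g_s\to0\) as \(s\to\infty\), because \(\bar H_c\) is Lipschitz. Since \(g_0>0\), it follows that \(\omega^\infty(r>0)=0\). This contradicts \(\int r^2d\omega^\infty\ge\delta/q\).

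We may therefore fix \(n\ge3\) and a subsequence on which \(T=T_n\) has \(\|T\|_*^2\ge\delta'>0\).

*Step 2: restriction to comparable eigenvalues.* For every \(l\) and \(\lambda>0\), we claim that
\[
\sum_{i:\ i_1=l,\ \lambda_{i_2}\le\lambda}T_i^2\le C\lambda_l\lambda. \tag{5}
\]
Indeed, \(T\) is a sum of \(q^n\) tensors of the form \(\int f\,u^1\otimes\dots\otimes u^n\,d\mu\), where \(f\) is bounded and each \(u^j\) is a column of \(U\). Since \(\int u^2(u^2)'d\mu\preceq S\), every function \(g\) satisfies
\[
\sum_{j:\lambda_j\le\lambda}\Big(\int g\,u^2_j\,d\mu\Big)^2\le\lambda\int g^2d\mu .
\]
Take \(g=fu^1_lu^3_{i_3}\cdots u^n_{i_n}\) and sum over \(i_3,\dots,i_n\) to obtain (5).

By (5) and the symmetry of \(T\), multi-indices whose largest eigenvalue is at least \(K\) times their smallest contribute at most \(C/K\) to \(\|T\|_*^2\). Taking \(K=1\) shows that \(\|T\|_*\le C\). Now fix \(K>1\) with \(C/K\le\delta'/2\).

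Partition the coordinates into blocks by cutting the spectrum of \(S\) either at the even powers of \(K\) or at the odd powers. A multi-index with eigenvalue ratio below \(K\) lies within one block for at least one of the two partitions. For one of them, therefore,
\[
\beta:=\sum_{i\text{ within a block}}T_i^2/\lambda(i)\ge\delta'/4 .
\]
Eigenvalues in one block differ by a factor of at most \(K^2\).

*Step 3: the prior.* Let \(A_i=T_i/\lambda(i)\) if \(i\) lies within a block, and \(A_i=0\) otherwise. Let \(G(\xi)\in\mathbb R^k\) be the contraction of \(A\) with \(\mathrm{He}_{n-1}(\xi)\). By symmetry,
\[
E|S^{1/2}G|^2=(n-1)!\,\beta/n\le C .
\]
With \(\tau^2=1/\varphi\) and a small \(\varepsilon>0\), take as prior the law of
\[
h=\tau\{\xi+\varepsilon G(\xi)\}.
\]
Its blocks are independent.

The expected loss of the plug-in rule at \(x\) is
\[
r_x(a)=H_x(a)-a'\nabla\bar H_x(a)=H_x(a)-\bar H_x(a)+\operatorname{tr}\nabla^2\bar H_x(a),
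\]
by Euler's identity and Gaussian integration by parts. This is a convex function plus a function with bounded Hessian. Hence, for almost every \(a\) and all \(y\),
\[
r_x(a+y)\ge r_x(a)+\nabla r_x(a)'y-C|y|^2. \tag{6}
\]

Put \(H^s(a)=EH_x(a+\sqrt sN)\). Homogeneity gives \(\nabla^nH^s(0)=s^{(1-n)/2}b_n\). Since \(1+\tau^2=\varphi\), the heat equation gives
\[
Er_x(a+\tau N)=H^{1/\varphi}(a)-H^{\varphi}(a)+2\,\partial_sH^s(a)\big|_{s=\varphi}.
\]
Differentiating \(n\) times at zero and multiplying by \(\tau^n\), we obtain
\[
E[r_x(\tau N)\,\mathrm{He}_n(N)]=\gamma_nb_n(x),\qquad\gamma_n=\varphi^{-n-1/2}(\varphi^n-\varphi-n+1).
\]
The last factor is strictly convex in \(n\) and vanishes at \(n=1\) and \(n=2\). Thus \(\gamma_n>0\).

Integration by parts now gives
\[
E[\tau\nabla r_x(\tau U'\xi)'U'G]=\gamma_n\langle A,U^{\otimes n}b_n(x)\rangle,
\]
whose \(\mu\)-integral is \(\gamma_n\beta\). Also \(Er_x(\tau N)=\kappa\), by the proof of Proposition 1. So (6) yields
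\[
E\int r_x(U'h)\,d\mu\ge\kappa+\gamma_n\beta\varepsilon-C\varepsilon^2. \tag{7}
\]

*Step 4: the posterior mean changes little.* Write
\[
E[h\mid Z]=\frac{\tau^2}{1+\tau^2}Z+e .
\]
Consider one block, indicated by the subscript \(b\). Let \(p_s\) be the density of \(Z_s\), which is \(h_b\) plus independent \(N(0,sI)\) noise. Let \(D(s)\) be its Kullback–Leibler divergence from \(N(0,(\tau^2+s)I)\), and put
\[
I(s)=E\big|\nabla\log p_s(Z_s)+Z_s/(\tau^2+s)\big|^2 .
\]
Tweedie's formula and the independence of the blocks give \(I(1)=E|e_b|^2\).

We bound \(I(1)\) by a standard smoothing argument; compare Otto and Villani (2001). Convexity of the divergence gives \(D(s)\le E|h_b-\tau\xi_b|^2/(2s)\), and de Bruijn's identity gives \(D'=-I/2\).

Couple the \(Z_s\) by adding independent increments, and let \(\zeta_s=(\tau^2+s)\nabla\log p_s(Z_s)+Z_s\). For \(s<t\) we have
\[
E[\nabla\log p_s(Z_s)\mid Z_t]=\nabla\log p_t(Z_t),\qquad E[Z_s\mid Z_t]=Z_t+(t-s)\nabla\log p_t(Z_t).
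\]
So \(E[\zeta_s\mid Z_t]=\zeta_t\), and Jensen's inequality shows that \(I\) is nonincreasing. Therefore
\[
I(1)\le4D(1/2)\le4\tau^2\varepsilon^2E|G_b|^2 .
\]
Multiplying by the largest eigenvalue in the block and summing over blocks,
\[
\int E|U'e|^2d\mu=E|S^{1/2}e|^2\le4K^2\tau^2\varepsilon^2E|S^{1/2}G|^2\le C\varepsilon^2. \tag{8}
\]

*Step 5: the Bayes rule gains little.* By (1), applied to the posterior mean, the Bayes action improves on the plug-in action by at most \(\sqrt{2\pi}|U'e|\) in posterior expected loss. There is no improvement unless \(\tau^2U'Z/(1+\tau^2)\) is within \(|U'e|\) of one of the hyperplanes \(\{a:(c_i-c_j)'a=0\}\).

Given \(h\), the vector \(U'Z\) is normal with identity variance. The probability of being within \(y\) of one of these hyperplanes is therefore at most \(Cy\). Split the expectation according to whether \(|U'e|\le y\). By (8) and Cauchy–Schwarz, the average improvement is at most
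\[
C\varepsilon\sqrt y+C\varepsilon^2/y .
\]
Take \(y=\varepsilon^{2/3}\) and combine this with (7). Since \(V\) is at least the Bayes regret,
\[
V/W\ge\kappa+\gamma_n\delta'\varepsilon/4-C\varepsilon^{4/3}.
\]
A small fixed \(\varepsilon\) makes the right side exceed \(\kappa\). \(\square\)

**Proof of Corollary 1:**
Rescale so that \(I\preceq\Omega\preceq KI\). Constants depend only on \(q\) and \(K\). The vectors \(\ell_j(x)\) are the columns of \(\Omega^{1/2}(I_q\otimes x)\). Hence \(|x|^2I\preceq\Sigma(x)\preceq K|x|^2I\), and \(w(x)\) is comparable to \(|x|\).

Since \(E|X|^2=p\) and \(E|X|^4\le Kp^2\), Hölder's inequality gives \(E|X|\ge\sqrt{p/K}\). Thus \(d\mu/dF\le C|x|/\sqrt p\).

Let \(\Omega_{ij}\) be the \(p\times p\) blocks of \(\Omega\), and let \(\tilde X\) be an independent copy of \(X\). Then
\[
\rho_0^2\le\sum_{i,j}\frac{(x'\Omega_{ij}\tilde x)^2}{|x|^2|\tilde x|^2},\qquad
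E(X'\Omega_{ij}\tilde X)^4\le KE|\Omega_{ij}'X|^4\le Cp^2 .
\]
For \(B=\{|x|<\eta\sqrt p\}\), it follows that
\[
\mu(B)\le C\eta,\qquad\iint_{B^c\times B^c}\rho_0^4\,d\mu\,d\mu\le C\eta^{-6}p^{-2}.
\]
As \(k=pq\), Condition M holds with \(\eta=p^{-1/8}\). Proposition 2 and Theorem 1(a) complete the proof. \(\square\)

**Proof of Theorem 2:**
The set \(B\) adds at most \(\mu(B)\to0\) to \(R/W\), so we work with the restricted measure. Fix \(\varepsilon\) and \(J\), and take an arbitrary sequence of values of \(h\).

*Step 1: two identities.* If \(\Gamma\succeq-uI\), then \(\mathcal K_\Gamma\) is the convolution of \(\mathcal K_{-uI}\) with a normal law. So \(f_u\) and its symmetric Jacobian \(\nabla f_u\) are bounded by constants depending only on \(\varepsilon\), \(q\) and \(u\). Replacing \(y\) by \(y+\sqrt\alpha N\) and taking expectations adds \(\alpha s^2I\) to the index of the kernel. Hence
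\[
Ef_\alpha(y+\sqrt\alpha N)=f_0(y),\qquad E\nabla f_\alpha(y+\sqrt\alpha N)=\nabla f_0(y). \tag{9}
\]
Differentiating \((\mathcal K_{(1-s^2)v}*\tilde r)(m+s(y-m))\) in \(s\) and integrating over \([0,1]\) gives
\[
(\mathcal K*\tilde r)(y)-E(\mathcal K*\tilde r)(m+v^{1/2}N)=(y-m)'f_0(y)-\operatorname{tr}\{v\nabla f_0(y)\}. \tag{10}
\]

Let \(e_i\) be the \(\mu\)-integral of (10) at \(y=b(x)\), for the state at the start of round \(i\). The left side shows that \(|e_i|\le2(C_\varepsilon+\varepsilon)\). By Proposition 4 and the independence of \(Y^*\), the conditional average loss from using this state is
\[
\int\tilde r(b)\,d\mu\le\kappa(1-2\varepsilon)^{-1/2}+3\varepsilon+e_i. \tag{11}
\]

*Step 2: the noise vanishes.* Constants in this step may depend on \(J\). We use the standard Hermite covariance bound: if functions of \(U(x)'\xi\) and \(U(\tilde x)'\xi\) have no Hermite components of degree below \(j\ge1\), their correlation is at most \(\rho_0(x,\tilde x)^j\) in absolute value.

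The kernel of \(P\) satisfies \(\iint|P(x,\tilde x)|^2d\mu\,d\mu=\dim\mathcal M\le k\). So for any random function \(\Xi\) with \(|E\,\Xi(x)\Xi(\tilde x)'|\le C\rho_0^2\),
\[
E\|P\Xi\|^2\le C\Big(k\iint\rho_0^4\,d\mu\,d\mu\Big)^{1/2}\to0. \tag{12}
\]

Condition on \(Y^0\) and the previous rounds, and suppose that \(\|v\|=O_P(1)\). By (9), \(D=\nabla f_\alpha(Y^1)-\nabla f_0(b)\) has mean zero. Its entries at \(x\) and \(\tilde x\) therefore have covariances at most \(C\rho_0\). For an independent \(\xi\), (12) applies to \(\Xi=DU'\xi\). Moreover,
\[
E\langle v,D\rangle^2\le C\|v\|^2\Big(\iint\rho_0^2\,d\mu\,d\mu\Big)^{1/2},
\]
and the last factor tends to zero. Thus \([D]=o_P(1)\). Since \(\nabla f_0(b)\) is feasible in the program that defines \(A\),
\[
[A-\nabla f_0(b)]\le2[D]=o_P(1). \tag{13}
\]

Next write \(Y^2=b+\sqrt\alpha\,U'\xi\), where \(\xi\) is independent of \(A\). By (9),
\[
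f_\alpha(Y^2)=f_0(b)+\sqrt\alpha\,\nabla f_0(b)U'\xi+\Xi,
\]
where \(\Xi\) has no Hermite components of degree below two. Put \(g=P\{f_0(b)-A(b+m)\}\). Then (12) and (13) give
\[
\|\hat g-g\|\le\sqrt\alpha\,\|P\{(\nabla f_0(b)-A)U'\xi\}\|+\|P\Xi\|=o_P(1). \tag{14}
\]

*Step 3: descent.* From here on, \(C\) depends only on \(\varepsilon\) and \(q\). Because \(b-m\in\mathcal M\), \(A\) is symmetric and \(v=Q-mm'\), equation (10) gives
\[
e_i=\langle b-m,g\rangle+\langle bb'-Q,A\rangle+\langle v,A-\nabla f_0(b)\rangle .
\]
The last term is \(o_P(1)\) by (13).

Let \(d_i\) be the distance from the state at the start of round \(i\) to the point \((b,bb')\in\mathcal C\). Since \(b(x)\sim N(0,I/\varepsilon)\), we have \(Ed_1^2\le C\). Also \(\|g\|+\|A\|\le C(1+d_1+d_i)\). Projection onto \(\mathcal C\) does not increase the distance to a point of \(\mathcal C\). Hence, by (14),
\[
d_{i+1}^2\le d_i^2-2\eta e_i+C\eta^2(1+d_1^2+d_i^2)+o_P(1). \tag{15}
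\]
As \(\|v\|\le\|Q\|\le d_1+d_i\), induction on \(i\) gives \(d_i=O_P(1)\) and justifies the assumption \(\|v\|=O_P(1)\) in each round.

Since \(|e_i|\le C\) and \(\eta^2J\le1\), iterating (15) gives \(d_i^2\le C(d_1^2+\eta J)+o_P(1)\). Summing (15) over \(i\), with \(\eta=J^{-2/3}\), then gives
\[
\frac1J\sum_{i=1}^Je_i\le CJ^{-1/3}(1+d_1^2)+o_P(1).
\]
The left side is bounded, so its expectation has limit superior at most \(CJ^{-1/3}\). Choose \(J\) to make this at most \(\varepsilon\), and apply (11). The sequence of values of \(h\) was arbitrary, so the bound is uniform in \(h\). \(\square\)
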